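\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathrm d}
\newcommand{\cs}{\mathfrak c}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact limits of one-step prediction for sparse diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known prediction bound for Elastic-Net estimation of an ergodic diffusion depends on the eigenvalues of the information matrix. We determine the best guarantee that does not depend on them. The diffusion has fixed dimension $d\ge3$ and unit diffusion matrix. Its drift is a known function plus an $s$-sparse combination of $p$ bounded functions, with coefficients in the unit $\ell_1$ ball. The drift is Lipschitz and satisfies the Pardoux--Veretennikov recurrence condition with exponent $a\in(-1,1)$.

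Let $s$ be fixed, $T=n\Delta_n\to\infty$, $n\Delta_n^2=O(1)$ and $\log p=o(\log\log T)$. For horizons $h=O(1/T)$, and in the worst case over such models, the minimax excess mean absolute prediction error is asymptotic to
\[
\frac{\E|\mathcal N_d|}{2d}\cdot\frac{1-a}{1+a}\cdot\max_{\lambda>0}\lambda P(\mathrm{Poisson}(\lambda)<s)\cdot h^{3/2}\,\frac{\log\log T}{T},
\]
where $\mathcal N_d$ is a standard Gaussian vector. In particular, the parametric rate cannot be attained uniformly. The lower bound comes from a stochastic regression model with a non-reversible regressor. The upper bound rests on a sharp inequality for log-determinants of sums of independent matrices. We also give a non-asymptotic upper bound for all $s$ and $p$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Regularization is used in the statistics of stochastic processes both to select a model and to forecast. A standard setting is the stochastic differential equation
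\begin{equation}\label{eq:sde}
\de X_t=b(X_t,\alpha)\,\de t+\de W_t,\qquad X_0=0,\qquad b(x,\alpha)=b_0(x)+\sum_{j=1}^p\alpha_jb_j(x),
\end{equation}
where the dictionary $b_0,\dots,b_p$ is known, $\alpha$ has at most $s$ non-zero entries, and the path is sampled at high frequency up to time $T$.

LASSO estimators of the drift are studied in \cite{CMP} for continuous observations and in \cite{APP} for discrete ones. Their oracle inequalities use strong monotonicity of the drift and an eigenvalue condition on the Fisher information. Minimax rates for estimating a sparse Ornstein--Uhlenbeck drift matrix are obtained in \cite{DS,DJ}.

De Gregorio, Frisardi, Iafrate and Iacus \cite{DFII} propose an adaptive Elastic-Net estimator $\hat\alpha$, aimed at strongly correlated variables, for a class of ergodic diffusions larger than \eqref{eq:sde}. They also study the forecast $\hat X_{T+h}=X_T+h\,b(X_T,\hat\alpha)$. Their Section~5 bounds its mean absolute error and summarizes the bound, heuristically, as
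\begin{equation}\label{eq:source}
\E|X_{T+h}-\hat X_{T+h}|\lesssim\sqrt h+h\sqrt{p/T}+O(T^{-1/2}).
\end{equation}
The first term is interpreted as irreducible and the second as the cost of estimation. The constants depend on deterministic bounds for the eigenvalues of the normalized information matrix (their condition A6), and they blow up as the dictionary becomes collinear. Forecasting, however, does not require $\alpha$ to be identifiable. We therefore ask how small the cost of estimation can be made when no eigenvalue condition is available. As our only ergodicity assumption we keep the recurrence condition of \cite{PV} recalled in \cite[Remark~1]{DFII}: the inward component of the drift is at least of order $|x|^a$ at infinity.

Two lines of work point to different answers. For independent data with bounded responses, linear prediction is possible at the parametric rate under any design \cite{FW}. That rate persists for mixing data under moment conditions on the design, after a burn-in period \cite{ZTPM}. On the other hand, a forecast is evaluated at the end of the very path used for estimation. For finite Markov chains with no mixing assumption, this costs a factor $\log\log n$ with two states \cite{FOPS} and a factor $\log n$ with a fixed number of at least three states \cite{HJW}; see \cite{HJiW} for hidden Markov models. Those lower bounds use chains that mix more and more slowly as $n$ grows, and the factor disappears for reversible chains with a fixed spectral gap \cite{HJW}.

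We prove that, for \eqref{eq:sde} with a bounded dictionary, a Lipschitz drift, $d\ge3$ and $|a|<1$, the answer lies strictly between these two. For fixed $s$ and $\log p=o(\log\log T)$, the minimax quadratic risk for $b(X_T,\alpha)$, in the worst case over dictionaries, is asymptotic to
\begin{equation}\label{eq:const}
\cs_s\,\gamma\,\frac{\log\log T}{T},\qquad \gamma:=\frac{1-a}{1+a},\qquad \cs_s:=\max_{\lambda>0}\lambda\,P(\mathrm{Poisson}(\lambda)<s).
\end{equation}
The constants in the recurrence condition stay fixed as $T\to\infty$, and for $a\ge0$ that condition implies exponential mixing \cite{V}. For $h=O(1/T)$, which covers one sampling step, the cost of estimation in \eqref{eq:source} can thus be lowered from $h\sqrt{p/T}$ to an explicit multiple of $h^{3/2}\log\log T/T$, with no eigenvalue condition. No predictor improves on this multiple.

The iterated logarithm has the following origin. By time $T$ the process can make a few excursions to distance $R\asymp(\log T)^{1/(1+a)}$. The return takes time $R^{1-a}\asymp(\log T)^\gamma$. A non-reversible drift can force the return through a region that is almost never entered in any other way. Each such excursion may then pose a new regression problem, whose cumulative cost is the logarithm of its duration.

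Section~\ref{sec:def} introduces the model class and the predictor. Non-asymptotic bounds are given in Section~\ref{sec:nab} and the exact minimax risk in Section~\ref{sec:exact}. Section~\ref{sec:pe} deals with the mean absolute error, and Section~\ref{sec:model} describes the least favourable model. The last section contains all the proofs.

\section{Definition of the predictor for diffusions sampled at discrete times}\label{sec:def}

We write $|x|$ for the Euclidean norm, $\jp x=(1+|x|^2)^{1/2}$, $|v|_A^2=v^\top Av$, and $\|\cdot\|$ for the total variation distance. Let $\Phi(x)$ be the $d\times p$ matrix with columns $b_1(x),\dots,b_p(x)$, and let $\Phi_S$ be its restriction to the columns in $S$. Put $\Theta=\{\alpha\in\R^p:|\alpha|_1\le1\}$, and let $\Theta_s$ consist of the elements of $\Theta$ with at most $s\le p$ non-zero entries.

Fix $d\ge1$, $a\in(-1,1)$ and $r,K>0$. We denote by $\mathcal D_p$ the set of dictionaries of smooth maps $b_0,\dots,b_p:\R^d\to\R^d$ with the following properties.
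\begin{itemize}
\item (Boundedness) $|b_j(x)|\le1$ for all $x$ and $1\le j\le p$.
\item (Lipschitz continuity) $b(\cdot,\alpha)$ is $K$-Lipschitz for all $\alpha\in\Theta$.
\item (Recurrence) $\langle b(x,\alpha),x\rangle\le K-r|x|^{1+a}$ for all $x$ and all $\alpha\in\Theta$.
\end{itemize}
Nothing is assumed about correlations between the $b_j$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,a,r,K)$ and may change from line to line.

We observe $X_{t_0},\dots,X_{t_n}$, where $t_i=i\Delta$, $\Delta=\Delta_n\le1$ and $T=t_n\ge16$. Every forecast can be written as $\hat X_{T+h}=X_T+h\hat b$, where $\hat b$ is a function of the data and of the dictionary. We first study
\[
\mathcal R_n:=\sup_{\mathcal D_p}\ \inf_{\hat b}\ \sup_{\alpha\in\Theta_s}\E|\hat b-b(X_T,\alpha)|^2 .
\]

Our predictor has two tuning parameters, an integer $1\le k\le n-2$ and $\eta\in(0,1/2]$. Set
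\[
q=\lfloor n/(k+2)\rfloor,\qquad m=kq,\qquad N=(k+1)q.
\]
Given a record $x_0,\dots,x_i$ with $m\le i<N$, let $y_j=x_{j+1}-x_j-\Delta b_0(x_j)$. For each set $S$ of $s$ indices, define the Gram matrices and the initial Ridge estimator
\[
V_l^S=\Delta\sum_{j<l}\Phi_S(x_j)^\top\Phi_S(x_j),\qquad \tilde\alpha^S=(I+V^S_m)^{-1}\sum_{j<m}\Phi_S(x_j)^\top y_j .
\]
Draw $S$ uniformly, then draw $\theta\in\R^S\subset\R^p$ from the Gaussian law with mean $\tilde\alpha^S$ and covariance $\eta^{-1}(I+V_m^S)^{-1}$. Let $\pi_m$ be the law of $\theta$ conditioned on $|\theta|_1\le2$. With the quasi-log-likelihood increments $\ell_j(u)=\langle u,y_j\rangle-\Delta|u|^2/2$, put
\[
\pi_i(\de\theta)\propto\exp\Big(\sum_{j=m}^{i-1}\ell_j(\Phi(x_j)\theta)\Big)\pi_m(\de\theta),\qquad F_i(x_0,\dots,x_i)=\int\Phi(x_i)\theta\,\pi_i(\de\theta).
\]
Finally, average over windows that end at time $T$:
\begin{equation}\label{eq:pred}
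\hat b^{k,\eta}:=b_0(X_T)+\frac1q\sum_{i=m}^{N-1}F_i(X_{t_{n-i}},\dots,X_{t_n}).
\end{equation}

\begin{remark}
Averaging over windows is the device of \cite{YB}, in the form used in \cite{HJW}. Gaussian mixtures for sequential regression appear in \cite{Vovk}, and exponential weights over supports in \cite{RT}. A mixture with a fixed prior has cumulative regret of order $s\log T$. The data-dependent prior $\pi_m$ serves to remove this logarithm. The predictor enumerates supports, and we make no claim about its computational cost.
\end{remark}

\section{Non-asymptotic bounds}\label{sec:nab}

Let $P_t$ be the transition kernel of $X$ and $\mu$ its invariant law. Subscripts in $P_x$, $P_\mu$, $\E_x$, $\E_\mu$ indicate the initial condition. We measure dependence by a number $L\ge1$ in the following condition.
\begin{itemize}
\item[V$(L)$.] (\emph{Variance}) For all $l\le n$ and all measurable $f$ with $|f|\le1$,
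\[
\mathrm{Var}_\mu\Big(\Delta\sum_{j<l}f(X_{t_j})\Big)\le L\,(t_l\,\mu|f|+1).
\]
\end{itemize}

\begin{lemma}[Ergodic estimates]\label{lem:erg}
Suppose that the drift is $K$-Lipschitz and satisfies the recurrence condition. Then $\mu$ exists and is unique. Put $w(x)=\jp x^{1-a}$ and $U(x)=\exp(\delta\jp x^{1+a})$, for a suitable $\delta=\delta(d,a,r,K)>0$. Then:
\begin{itemize}
\item[(i)] $\mu(U)\le C$ and $P_x(\sup_{u\le t}|X_u|\ge y)\le(U(x)+Ct)e^{-\delta y^{1+a}}$;
\item[(ii)] $\int_0^\infty\|P_t(x,\cdot)-\mu\|\,\de t\le Cw(x)$, and hence $\|P_t(x,\cdot)-\mu\|\le Cw(x)/t$;
\item[(iii)] {\rm V}$(L)$ holds with $L=C(\log T)^\gamma$.
\end{itemize}
\end{lemma}

Fix a set $S$ of size $s$ that contains the support of $\alpha$. Write $V_l$ for $V_l^S$ evaluated at $x_j=X_{t_j}$, and let
\[
G=\mu(\Phi_S^\top\Phi_S),\qquad D_l=\E_\mu\log\det(I+V_l).
\]

\begin{lemma}[Empirical information]\label{lem:gram}
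Assume {\rm V}$(L)$. Let $\Lambda$ be the least $u\ge0$ such that $t_mG\preceq u(I+V_m)$, and let $H=I+t_mG/L$. Then $P_\mu(\Lambda>u)\le4s^4L/u$ for all $u>0$, and
\begin{align}
\E_\mu\log\det(H+V_m)&\le D_m+Cs\log(2s),\label{eq:gram1}\\
D_{2m}-D_m&\le s\log L+Cs\log(2s).\label{eq:gram2}
\end{align}
This holds for any $m\le n$ and any matrix function $\Phi_S$ whose $s$ columns are bounded by one.
\end{lemma}

\begin{theorem}[Non-asymptotic bounds]\label{thm:nab}
Let the dictionary belong to $\mathcal D_p$, let $\alpha\in\Theta_s$, and assume {\rm V}$(L)$. Then
\begin{equation}\label{eq:oracle}
(1-\eta)\,t_q\,\E|\hat b^{k,\eta}-b(X_T,\alpha)|^2\le D_N-D_m+Cs\Big(\eta\log L+\log\frac p\eta\Big)+\frac{Cn\Delta^2}{\eta}.
\end{equation}
In particular,
\begin{equation}\label{eq:nab}
\E|\hat b^{1,1/2}-b(X_T,\alpha)|^2\le C\Big(\frac{s\log(2pL)}{T}+\Delta\Big),
\end{equation}
and one may always take $L=C(\log T)^\gamma$.
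\end{theorem}

\begin{remark}\label{rem:gap}
If $\mu$ satisfies a Poincar\'e inequality, correlations decay exponentially in $L^2(\mu)$, and V$(L)$ holds with $L$ independent of $T$. Then \eqref{eq:nab} gives the rate $s\log(2p)/T+\Delta$ without a restricted eigenvalue condition. This is the case for gradient drifts when $a\ge0$ \cite{BBCG}. So for $a\ge0$ the lower bound below needs a non-reversible drift. That geometric ergodicity of a non-reversible Markov chain need not give an $L^2$ spectral gap is known from \cite{KM}.
\end{remark}

\section{Exact minimax risk}\label{sec:exact}

The leading term in \eqref{eq:oracle} is an increment of an expected log-determinant. Concavity alone would give the next result with $s$ in place of $\cs_s$.

\begin{theorem}[Sharp log-determinant inequality]\label{thm:det}
For each $s\ge1$ there are numbers $\delta_k\to0$ and constants $C_{s,k}$ with the following property. Let $B_1,B_2,\dots$ be i.i.d.\ positive semidefinite $s\times s$ matrices with $\E B_1\preceq LI$, where $L\ge1$, and let $S_k=B_1+\dots+B_k$. Then
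\[
k\,\E\big[\log\det(I+S_{k+1})-\log\det(I+S_k)\big]\le(\cs_s+\delta_k)\log L+C_{s,k}.
\]
\end{theorem}

\begin{remark}
We have $\cs_1=1/e$, $\cs_2\approx0.84$ and $\cs_s/s\to1$. The constant is optimal. Indeed, let $B_1=Lvv^\top$ with probability $\lambda/k$, where $v$ is uniform on the sphere, and $B_1=0$ otherwise. As $L\to\infty$, the left-hand side divided by $\log L$ tends to $\lambda P(\mathrm{Bin}(k,\lambda/k)<s)$.
\end{remark}

We can now state the main result.

\begin{theorem}[Exact minimax risk]\label{thm:main}
Fix $d\ge3$, $a\in(-1,1)$, $r>0$, $s\ge1$ and $K\ge K_0$, where $K_0$ depends only on $(a,r)$. Suppose that $T\to\infty$, $n\Delta^2=O(1)$, and $p=p_n\ge s$ satisfies $\log p=o(\log\log T)$. Then
\[
\lim_{n\to\infty}\frac{T}{\log\log T}\,\mathcal R_n=\cs_s\,\frac{1-a}{1+a}.
\]
For every $\varepsilon>0$ there is a fixed pair $(k,\eta)$ for which \eqref{eq:pred} attains this limit up to a factor $1+\varepsilon$. The upper bound holds for all $d\ge1$ and $K>0$. The lower bound holds for all $p\ge s$, even if the path is observed continuously.
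\end{theorem}

\begin{remark}
The theorem concerns guarantees that are uniform over dictionaries, and the least favourable dictionary depends on $T$. It does not conflict with root-$T$ consistency in a fixed identifiable model, such as \cite[Theorem~1]{DFII}. The lower bound applies to the adaptive Elastic-Net with any tuning, but we do not claim that this estimator attains it. Our upper bounds do not cover the nonlinear parametrizations and unknown diffusion coefficients allowed in \cite{DFII}.
\end{remark}

\section{Prediction error}\label{sec:pe}

A forecaster who knows $\alpha$ has mean absolute error
\[
\mathsf{MAE}^*_h=\E\Big[\min_{y\in\R^d}\E\big(|X_{T+h}-y|\,\big|\,X_T\big)\Big].
\]
This is the exact form of the irreducible term in \eqref{eq:source}. The cost of estimation is
\[
\mathcal E_h(\hat b)=\E|X_{T+h}-X_T-h\hat b|-\mathsf{MAE}_h^* .
\]
Let $\kappa_d=\E|\mathcal N_d|/(2d)$, where $\mathcal N_d$ is standard Gaussian in $\R^d$.

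\begin{theorem}[Excess mean absolute error]\label{thm:mae}
Let $d\ge3$.
\begin{itemize}
\item[(i)] For every dictionary in $\mathcal D_p$, every $\alpha\in\Theta_s$ and every $0<h\le1$,
\[
\mathcal E_h(\hat b^{1,1/2})\le Ch^{3/2}\Big(\frac{s(\log p+\log\log T)}{T}+\Delta+h\Big).
\]
\item[(ii)] Under the assumptions of Theorem~\ref{thm:main}, if $0<h=O(1/T)$, then
\[
\sup_{\mathcal D_p}\ \inf_{\hat b}\ \sup_{\alpha\in\Theta_s}\mathcal E_h(\hat b)\sim\kappa_d\,\cs_s\,\frac{1-a}{1+a}\,h^{3/2}\,\frac{\log\log T}{T}.
\]
\end{itemize}
\end{theorem}

Since $T\Delta=n\Delta^2$, part (ii) includes the forecast of the next observation, $h=\Delta$.

\section{A least favourable stochastic regression model}\label{sec:model}

As in \cite[Section~6.2]{DFII}, the example consists of a response $Y$ driven by an autonomous regressor $Z$. Here $Z$ takes values in the plane.

Fix an integer $M>s$. For $\zeta=\rho(\cos\vartheta,\sin\vartheta)\in\R^2$, put
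\[
\omega=\frac{8M}{\pi}\,\mathrm{dist}\Big(\vartheta,\frac{2\pi}M\mathbb Z\Big)\in[0,8].
\]
The rays $\{\omega=8\}$ cut the plane into $M$ sectors. Choose smooth functions $\varphi_1,\varphi_2$ of $(\rho,\omega)$ as follows; they are easily built from cut-off functions.
\begin{itemize}
\item[C1.] $\varphi_1\ge0$; $\varphi_1=1$ on $[1,2]\times[0,6]$; $\varphi_1=0$ for $\rho\ge3$.
\item[C2.] $\varphi_2<0$ on $[1,\infty)\times(0,3]$; $\varphi_2=\omega-4$ on $[1,8]\times[2,6]$; for $\rho\ge9$, $\varphi_2$ is non-positive and does not depend on $\rho$.
\item[C3.] Both functions vanish if $\rho\le1/2$ or $\omega\ge7$. They extend smoothly across $\omega=0$, as an even and an odd function of $\omega$ respectively.
\end{itemize}
Let $\Xi$ be the planar vector field whose flow is $\dot\rho=-\kappa\varphi_1$, $\dot\omega=\kappa\varphi_2$. It is smooth, homogeneous of degree one for $\rho\ge9$, and satisfies $\langle\Xi(\zeta),\zeta\rangle\le0$. We take $\kappa>0$ so small that $\Xi$ is $1$-Lipschitz.

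The \emph{wedge} $\mathcal W_m$, $1\le m\le M$, is the part of $\{\rho\ge3,\ \omega\le2\}$ in the $m$th sector. Choose unit vectors $v_1,\dots,v_M\in\R^s$, any $s$ of which are linearly independent. Let $\chi:\R^2\to[0,1]$ be smooth and Lipschitz, equal to $0$ off the wedges and to $1$ on $\{\rho\ge4,\ \omega\le1\}$. For a scale $R>0$, set $\psi(z)=\chi(z/R)v_m$ if $z/R\in\mathcal W_m$, and $\psi(z)=0$ otherwise. The model is
\begin{equation}\label{eq:model}
\begin{aligned}
\de Z_t&=\big(-2r\jp{Z_t}^{a-1}Z_t+R\,\Xi(Z_t/R)\big)\de t+\de W_t^Z,\\
\de Y_t&=\Big(-Y_t+\sum_{j=1}^s\alpha_j\psi_j(Z_t)\Big)\de t+\de W^Y_t .
\end{aligned}
\end{equation}
The other $d-3$ coordinates are independent Ornstein--Uhlenbeck processes with drift $-x$, and $b_j=0$ for $j>s$.

For large $R$ the map $\psi$ is $1$-Lipschitz. Since $1+a<2$, the dictionary then belongs to $\mathcal D_p$ whenever $K\ge K_0(a,r)$.

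The field $\Xi$ shields each wedge from below (C1) and from the sides (C2). The process can climb along $\{\omega\ge7\}$, where $\Xi$ vanishes, and pass round the shield beyond $\rho=8$. It is then held in the wedge while it slowly descends.

\begin{theorem}[Lower bound]\label{thm:low}
Let $\lambda>0$. There is a choice $R=R_T\asymp(\log T)^{1/(1+a)}$ such that, in the model \eqref{eq:model} started at the origin,
\[
\liminf_{T\to\infty}\frac{T}{\log\log T}\ \inf_{\hat b}\sup_{\alpha\in\Theta_s}\E|\hat b-b(X_T,\alpha)|^2\ge\gamma\Big(1-\frac sM\Big)\lambda\,P(\mathrm{Poisson}(\lambda)<s).
\]
The infimum is over all functions of $(X_t)_{t\le T}$.
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
We use the Lyapunov and coupling method of \cite{V,PV}. Let $\mathcal L$ be the generator.

(i) For $U_\delta=\exp(\delta\jp x^{1+a})$, the recurrence condition gives
\[
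\mathcal LU_\delta\le\delta U_\delta\big(-c\jp x^{2a}+C\delta\jp x^{2a}+C\jp x^{a-1}\big).
\]
Since $a-1<2a$, there is $\delta_0>0$ such that $\mathcal LU_\delta\le C-c\jp x^{2a}U_\delta$ for $\delta\in\{\delta_0/2,\delta_0\}$. The Krylov--Bogoliubov argument yields an invariant law with $\mu(\jp x^{2a}U_{\delta_0})\le C$. Take $\delta=\delta_0/2$. Then $\mu(U)\le C$, and the maximal inequality follows from $\mathcal LU\le C$ by optional stopping.

(ii) Two independent copies of $X$ form a diffusion in $\R^{2d}$ that satisfies the recurrence condition with $2K$ in place of $K$. Define $w$ on $\R^{2d}$ by the same formula. Then $\mathcal Lw\le-c$ outside a fixed ball, so the pair reaches this ball in mean time at most $Cw(x,x')$.

Let $(x,x')$ lie in the ball and let $X$ start at $x$. On $[0,1]$, the process $X_t+(1-t)(x'-x)$ solves the equation started at $x'$ with an additional drift bounded by $(1+K)|x-x'|$. By Girsanov's theorem, the relative entropy of $P_1(x,\cdot)$ with respect to $P_1(x',\cdot)$ is at most $C$. Hence $\|P_1(x,\cdot)-P_1(x',\cdot)\|\le1-c$.

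Run the copies independently until they reach the ball, couple them maximally over one time unit, and repeat after a failure. The mean of $w$ at the end of an attempt is at most $C$, so the mean meeting time is at most $Cw(x,x')$. Integrating over $x'\sim\mu$ gives the first bound and the uniqueness of $\mu$. The second bound follows because $\|P_t(x,\cdot)-\mu\|$ is non-increasing in $t$.

(iii) By (ii) and the same monotonicity, the variance is at most
\[
4t_l\int|f(x)|\,\Delta\sum_{j\ge0}\|P_{t_j}(x,\cdot)-\mu\|\,\mu(\de x)\le Ct_l\,\mu(|f|w).
\]
By (i), the integral of $w$ outside a ball of radius $C(\log T)^{1/(1+a)}$ is at most $1/T$. Inside that ball, $w\le C(\log T)^\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Write $t=t_m$. We may assume $u\ge1$. Let $(e_i)$ be an orthonormal eigenbasis of $G$, with eigenvalues $g_i$. The function $f=\langle\Phi_Se_i,\Phi_Se_j\rangle$ satisfies $|f|\le s$ and $\mu|f|\le\sqrt{g_ig_j}$. In this basis, each entry of the centred matrix
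\[
(uI+tG)^{-1/2}(V_m-tG)(uI+tG)^{-1/2}
\]
therefore has variance at most
\[
\frac{s^2L(t\sqrt{g_ig_j}+1)}{(u+tg_i)(u+tg_j)}\le\frac{s^2L}{u}.
\]
With probability at least $1-4s^4L/u$, this matrix has norm at most $1/2$. In that case $tG\preceq uI+2V_m$. This proves the tail bound for $u\ge2$, and for $u<2$ it is trivial.

It follows that $\E_\mu\log(1+\Lambda/L)\le C\log(2s)$. Since $H+V_m\preceq(1+\Lambda/L)(I+V_m)$, we get \eqref{eq:gram1}. By Jensen's inequality,
\[
D_{2m}\le\log\det(I+2tG)\le s\log(2L)+\log\det H,
\]
and \eqref{eq:gram2} follows from \eqref{eq:gram1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nab}]
The loss is at most $9$ and depends only on the path after time $t_q$. By Lemma~\ref{lem:erg}(ii), starting from $\mu$ changes its mean by at most $C/t_q$. We therefore work under $P_\mu$.

Write $F_j=F_j(X_{t_0},\dots,X_{t_j})$ and $f_j=\Phi(X_{t_j})\alpha$. By convexity and stationarity,
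\begin{equation}\label{eq:batch}
t_q\,\E_\mu|\hat b^{k,\eta}-b(X_T,\alpha)|^2\le\Sigma:=\Delta\sum_{j=m}^{N-1}\E_\mu|F_j-f_j|^2 .
\end{equation}
We have $y_j=\Delta f_j+\xi_j+\epsilon_j$, where $\xi_j$ is the Brownian increment. The Lipschitz condition gives $\E_\mu|\epsilon_j|^2\le C\Delta^3$. We shall bound from both sides the variable
\[
\mathcal Z=\log\int\exp\Big(\sum_{j=m}^{N-1}\big[\ell_j(\Phi(X_{t_j})\theta)-\ell_j(f_j)\big]\Big)\pi_m(\de\theta).
\]

\emph{Step 1: upper bound.} Let $u=\Phi(X_{t_j})\theta-F_j$. Under $\pi_j$ it is centred and bounded by $4$. Put
\[
\Psi_j(z)=\log\int e^{\langle u,z\rangle-\Delta|u|^2/2}\,\pi_j(\de\theta),\qquad z_j=\xi_j+\Delta(f_j-F_j).
\]
Telescoping the normalizing constants of the $\pi_j$ gives
\[
\mathcal Z=\sum_{j=m}^{N-1}\big[\ell_j(F_j)-\ell_j(f_j)+\Psi_j(z_j+\epsilon_j)\big].
\]
By Jensen's inequality and Hoeffding's lemma, the conditional mean of $\Psi_j(z_j)$ given the path up to $t_j$ is at most
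\[
\log\int e^{\Delta\langle u,f_j-F_j\rangle}\de\pi_j\le C\Delta^2 .
\]
Moreover $|\nabla\Psi_j(0)|\le C\Delta$ and the Hessian of $\Psi_j$ is bounded, so $|\nabla\Psi_j(z)|\le C(\Delta+|z|)$. By the Cauchy--Schwarz inequality, $\E_\mu\Psi_j(z_j+\epsilon_j)\le C\Delta^2$. Finally,
\[
\ell_j(F_j)-\ell_j(f_j)\le\langle F_j-f_j,\xi_j\rangle-\frac{1-\eta}2\Delta|F_j-f_j|^2+\frac{|\epsilon_j|^2}{2\eta\Delta}.
\]
Consequently,
\begin{equation}\label{eq:Zup}
2\,\E_\mu\mathcal Z\le-(1-\eta)\Sigma+Cn\Delta^2/\eta .
\end{equation}

\emph{Step 2: lower bound.} The ellipsoid $\{\theta\in\R^S:|\theta-\alpha|^2_{I+V_N}\le1/s\}$ lies in $\{|\theta|_1\le2\}$. Its volume is at least $(2/s)^s\det(I+V_N)^{-1/2}$. On it, $\pi_m$ dominates $\binom ps^{-1}$ times the Gaussian law attached to $S$.

The exponent in $\mathcal Z$ is a linear function of $\theta-\alpha$ minus $\frac12|\theta-\alpha|^2_{V_N-V_m}$. Restrict the integral to the ellipsoid and apply Jensen's inequality for the uniform law on it. Linear terms vanish by symmetry. With $Q=|\tilde\alpha^S-\alpha|^2_{I+V_m}$ we obtain, for every path,
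\begin{equation}\label{eq:Zlow}
-2\mathcal Z\le\log\frac{\det(I+V_N)}{\det(I+V_m)}+Cs\log\frac p\eta+\eta Q .
\end{equation}

\emph{Step 3: the initial estimator.} Let $\mathsf M=\sum_{j<m}\Phi_S(X_{t_j})^\top\xi_j$. The formula for $\tilde\alpha^S$ gives
\[
Q\le3\Big(1+|\mathsf M|^2_{(I+V_m)^{-1}}+\sum_{j<m}|\epsilon_j|^2/\Delta\Big).
\]
We use the method of mixtures \cite{PKL,APS}. For $x>0$, let $u=4s^4Le^x$ and $H_u=I+t_mG/u$. The variable $\exp(\langle v,\mathsf M\rangle-|v|^2_{V_m}/2)$ has mean one for each $v$. Integrating over a Gaussian $v$ with mean zero and covariance $H_u^{-1}$ shows that, with probability at least $1-e^{-x}$,
\[
|\mathsf M|^2_{(H_u+V_m)^{-1}}\le\log\det(I+H_u^{-1}V_m)+2x .
\]
By Markov's inequality, $\tr(H_u^{-1}V_m)\le sue^x$ with probability at least $1-e^{-x}$. By Lemma~\ref{lem:gram}, $H_u+V_m\preceq2(I+V_m)$ with probability at least $1-e^{-x}$. Hence
\[
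P_\mu\big(|\mathsf M|^2_{(I+V_m)^{-1}}>2s\log(1+ue^x)+4x\big)\le3e^{-x},
\]
and so $\E_\mu Q\le Cs\log(2sL)+Cn\Delta^2$.

Together with \eqref{eq:batch}--\eqref{eq:Zlow}, this proves \eqref{eq:oracle}. For $k=1$ we have $N=2m$ and $t_q\ge T/4$, so \eqref{eq:nab} follows from \eqref{eq:gram2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The notation in this proof is local. Put
\[
f(i)=\E\log\det(I+S_i),\qquad g(i)=f(i+1)-f(i),\qquad e(i)=g(i)-g(i+1).
\]
Then $f(0)=0$ and $g,e\ge0$, and Jensen's inequality gives $f(i)\le s\log(1+iL)$. As $kg(k)\le f(k)$, it suffices to treat large $k$.

\emph{Step 1: a representation of $e$.} We show that there are positive measures $\nu_0,\dots,\nu_{s-1}$ on $[0,1]$ such that, for all $i\ge0$,
\begin{equation}\label{eq:rep}
\Big|e(i)-\sum_{j\le\min(i,s-1)}\binom ij\int t^{i-j}\,\nu_j(\de t)\Big|\le C_{s,i}.
\end{equation}
The constant does not depend on the law of $B_1$. It matters that $j$ stops at $s-1$.

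Write each matrix as the sum of the $s$ matrices $vv^\top$, where $v$ runs over the columns of its square root. Let $A=I+S_i$, and let $B,B'$ be two further independent copies of $B_1$. Then $e(i)$ is the mean of
\[
\log\det(A+B)+\log\det(A+B')-\log\det A-\log\det(A+B+B').
\]
Telescoping over the columns $x$ of $B^{1/2}$ and $y$ of $B'^{1/2}$ turns this into a sum of $s^2$ terms
\[
\mathsf d=\log(1+x^\top A'^{-1}x)-\log\big(1+x^\top(A'+yy^\top)^{-1}x\big),\qquad A'=\sum_{v\in\mathcal V}vv^\top .
\]
The list $\mathcal V$ consists of the columns coming from $B_1,\dots,B_i$ and of at most $3s$ \emph{fixed} vectors: the standard basis and the columns preceding $x$ and $y$. We treat one term, conditionally on $B,B'$, and may assume $y\ne0$.

Choose pivots $v_1,\dots,v_{s-1}\in\mathcal V$ greedily, so that $v_l$ is farthest from the span of $y,v_1,\dots,v_{l-1}$. Break ties by independent uniform marks attached to the vectors. Every $z\in\R^s$ has an expansion $z=z^0y+\sum_{l=1}^{s-1}z^lv_l$. Let $v\in\mathcal V$. Projecting on the Gram--Schmidt direction of $v_l$ and using the greedy choice gives $|v^l|\le1+\sum_{l'>l}|v^{l'}|$. Hence $|v^l|\le2^s$ for $l\ge1$.

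Let $\mathsf m=\max_{v\in\mathcal V}|v^0|>0$. In the coordinates $(z^0/\mathsf m,z^1,\dots,z^{s-1})$, the vectors of $\mathcal V$ have entries bounded by $2^s$. They include the last $s-1$ unit vectors and a vector with first entry $\pm1$. In these coordinates, the eigenvalues of $A'$ thus lie between two positive constants depending only on $(s,i)$. Up to such constants,
\[
x^\top A'^{-1}x\asymp(x^0/\mathsf m)^2+\sum_{l\ge1}(x^l)^2 .
\]
The same holds for $A'+yy^\top$, with $\max(\mathsf m,1)$ in place of $\mathsf m$. Let $\mathsf u=\min\{1,|x^0|(1+\sum_{l\ge1}(x^l)^2)^{-1/2}\}$. Up to an additive error $C_{s,i}$, the term $\mathsf d$ equals
\[
2\log^+(\mathsf u/\mathsf m)=2\int_0^1\mathbf 1\{\mathsf m\le z<\mathsf u\}\,\frac{\de z}z .
\]

We now count as in the method of Clarkson and Shor \cite{CS}. Let $J\subset\{1,\dots,i\}$ index the matrices that supply a pivot, so that $|J|\le s-1$. Fix $z$ and a set $J_0$ of size $j$. The event $\{J=J_0,\ \mathsf m\le z<\mathsf u\}$ occurs exactly when both of the following hold.
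\begin{itemize}
\item The procedure run only on the fixed vectors and the matrices in $J_0$ takes a pivot from each of these matrices, and gives $\mathsf m\le z<\mathsf u$.
\item None of the other $i-j$ matrices supplies a vector $v$ that beats a pivot of this run at the step where it is chosen, or that has $|v^0|>z$.
\end{itemize}
Given the vectors and marks used in the first condition, the second has probability $t^{i-j}$, where $t\in[0,1]$ does not depend on $i$. Sum over $J_0$, integrate over $z$ and the conditioning variables, and add the $s^2$ terms. This gives \eqref{eq:rep}.

\emph{Step 2: the extreme sequences.} Let $e^*(i)=\binom ijt^{i-j}\mathbf 1\{i\ge j\}$. We claim that there are $0\le\varepsilon_k\to0$ such that, for all $j\le s-1$ and $t\in[0,1]$,
\begin{equation}\label{eq:extreme}
k\sum_{k\le i<k^2}e^*(i)\le\Big(\frac{\cs_s}s+\varepsilon_k\Big)\sum_{i<k^2}(i+1)e^*(i).
\end{equation}
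Let $\Gamma_l$ be a gamma variable of shape $l$, and let $\phi(u)=u^{-1}\mathbf 1\{u\ge1\}$. Direct integration gives
\[
\E\phi(\Gamma_{l+1}/\lambda)=\frac\lambda l\,P(\mathrm{Poisson}(\lambda)<l).
\]
The variable $\Gamma_{l+1}$ is distributed as $\Gamma_{l+2}$ times an independent beta variable. Hence $\cs_l/l$ is non-decreasing in $l$.

Let $\iota$ have law proportional to $(i+1)e^*(i)$ on $\{0,\dots,k^2-1\}$. The left-hand side of \eqref{eq:extreme}, divided by the sum on the right, is $\E[k(\iota+1)^{-1};\iota\ge k]$. It suffices to bound its limit along sequences with $j$ fixed and $k(1-t)\to\lambda\in[0,\infty]$. For $t<1$, the variable $\iota-j$ is a truncated negative binomial of shape $j+2$. There are three cases.
\begin{itemize}
\item If $0<\lambda<\infty$, then $\iota/k$ converges in law to $\Gamma_{j+2}/\lambda$. The limit is at most $\cs_{j+1}/(j+1)\le\cs_s/s$.
\item If $\lambda=\infty$, then $\iota/k\to0$ in probability, and the limit is zero.
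\item If $\lambda=0$, then $t^i\to1$ uniformly for $i\le Ak$, for every fixed $A$. So $\iota/k\to\infty$ in probability, and the limit is again zero.
\end{itemize}

\emph{Step 3: conclusion.} By \eqref{eq:rep}, inequality \eqref{eq:extreme} holds for $e$ up to an additive constant $C_{s,k}$. We also have
\[
g(k)=g(k^2)+\sum_{k\le i<k^2}e(i),\qquad f(k^2)=k^2g(k^2)+\sum_{i<k^2}(i+1)e(i).
\]
Therefore $kg(k)\le(\cs_s/s+\varepsilon_k+1/k)f(k^2)+C_{s,k}$. It remains to use $f(k^2)\le s\log(1+k^2L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:low}, by optimizing over $\lambda$ and letting $M\to\infty$.

For the upper bound, fix $(k,\eta)$ and take $L=C(\log T)^\gamma$ and $H$ as in Lemma~\ref{lem:gram}. All error terms below are uniform over $\mathcal D_p$ and $\Theta_s$. Let $q'=\lceil q/L\rceil$. For $1\le i\le k+1$, put
\[
B_i=H^{-1/2}(V_{iq}-V_{(i-1)q+q'})H^{-1/2},\qquad B_0=H^{-1/2}V_NH^{-1/2}-\sum_{i=1}^{k+1}B_i .
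\]
Since $t_mG\preceq LH$, we have $\E_\mu B_i\preceq LI$ for $i\ge1$, and $\E_\mu\tr B_0\le(k+1)sLq'/m=O(1)$. Use $I\preceq H$, inequality \eqref{eq:gram1}, and the bound $\log\det(A+B_0)\le\log\det A+\tr B_0$ for $A\succeq I$. They give
\[
D_N-D_m\le\E_\mu\Big[\log\det\Big(I+\sum_{i=1}^{k+1}B_i\Big)-\log\det\Big(I+\sum_{i=1}^{k}B_i\Big)\Big]+O(1).
\]
By the Markov property and Lemma~\ref{lem:erg}(ii), the law of $(B_1,\dots,B_{k+1})$ is within $Ck/t_{q'}=O(L/T)$ of an i.i.d.\ law in total variation. The log-determinants are $O(\log T)$, so passing to independent matrices costs $o(1)$. Theorem~\ref{thm:det} yields
\[
D_N-D_m\le k^{-1}(\cs_s+\delta_k)\log L+O(1).
\]
Now $t_q\sim T/(k+2)$ and $\log L\sim\gamma\log\log T$. By \eqref{eq:oracle}, the maximal risk of $\hat b^{k,\eta}$, multiplied by $T/\log\log T$, has upper limit at most
\[
\frac{(k+2)\gamma}{1-\eta}\Big(\frac{\cs_s+\delta_k}{k}+Cs\eta\Big).
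\]
Choose $k$ large and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mae}]
Condition on the path up to time $T$, and let $X_T=x$. Then
\[
X_{T+h}=x+h\,b(x,\alpha)+\sqrt h\,(\mathcal N_d+e),\qquad(\E|e|^2)^{1/2}\le Ch\jp x .
\]
Put $\phi(v)=\E|\mathcal N_d+e-v|$, $\phi_0(v)=\E|\mathcal N_d-v|$ and $A(v)=\phi(v)-\min\phi$. The conditional excess error is $\sqrt h\,A(v)$ at $v=\sqrt h(\hat b-b(x,\alpha))$.

The function $\phi_0$ is smooth, radial and convex, with bounded Hessian. By Gaussian integration by parts, its Laplacian at zero is $\E|\mathcal N_d|$. Hence $\phi_0(v)-\phi_0(0)\sim\kappa_d|v|^2$ as $v\to0$. The unit vectors in the directions $u+e$ and $u$ differ by at most $2|e|/|u|$, and $\sup_v\E|\mathcal N_d-v|^{-2}<\infty$ because $d\ge3$. So $\phi-\phi_0$ is $\beta$-Lipschitz with $\beta=Ch\jp x$. We may also assume $|\phi-\phi_0|\le\beta$.

Given $\varepsilon\in(0,1)$, it follows that there is $v_0>0$ with
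\[
\big|\phi(v)-\phi(0)-\kappa_d|v|^2\big|\le\varepsilon\kappa_d|v|^2+C_\varepsilon\beta^2,\qquad|v|\le v_0 .
\]
Suppose first that $C_\varepsilon\beta^2<(1-\varepsilon)\kappa_dv_0^2$. By convexity, $\phi$ attains its minimum in this ball and increases along rays outside it. Hence
\begin{equation}\label{eq:A}
A(v)\ge(1-\varepsilon)\kappa_d\min(|v|,v_0)^2-C'_\varepsilon\beta^2,\qquad A(v)\le(1+\varepsilon)\kappa_d|v|^2+C'_\varepsilon\beta^2,
\end{equation}
the first for all $v$ and the second for $|v|\le v_0$. Otherwise $\beta$ is bounded below. The first inequality is then trivial, and the second follows from $A(0)\le2\beta$.

Lemma~\ref{lem:erg}(i)--(ii), with a truncation at radius $C(\log T)^{1/(1+a)}$, gives $\E\jp{X_T}^2\le C$. Thus $\E\beta^2\le Ch^2$.

By \eqref{eq:A}, $A(0)\le C\beta^2$. Hence $A(v)\le C(|v|^2+\beta^2)$ for all $v$, and (i) follows from \eqref{eq:nab}.

For (ii), the predictor \eqref{eq:pred} has $|v|\le3\sqrt h\le v_0$ for large $n$. For an arbitrary $\hat b$, let $\bar b$ be its projection on the unit ball centred at $b_0(X_T)$. If $2\sqrt h\le v_0$, then $\min(|v|,v_0)^2\ge h|\bar b-b(X_T,\alpha)|^2$. The remainder in \eqref{eq:A} contributes $O(h^{5/2})=O(h^{3/2}/T)$. Apply Theorem~\ref{thm:main} and let $\varepsilon\to0$.
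\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
As in \cite{HJW}, a rare event turns a cumulative loss into a loss at the final time. Here the event must be produced within a fixed recurrence class.

In this proof, $\mu$, $P_t$ and $P_z$ refer to $Z$, and constants may also depend on the objects fixed in Section~\ref{sec:model}. Lemma~\ref{lem:erg} applies to $Z$ uniformly in $R$. Let $\zeta_t=Z_t/R$, with coordinates $(\rho_t,\omega_t)$. Let $\tau_m$ be the time at which $\zeta$ first hits $\mathcal W_m$, and $\tau=\min_m\tau_m$.

We take $R\in[R_-,R_+]$, where $R_\pm=c_\pm(\log T)^{1/(1+a)}$. By Lemma~\ref{lem:erg}(i), we can fix $c_+$ so that
\begin{equation}\label{eq:conf}
\sup_{t\le3T}|Z_t|\le R_+
\end{equation}
with probability tending to one, under both $P_0$ and $P_\mu$. For any fixed $c_-\in(0,c_+)$, the same lemma gives
\begin{equation}\label{eq:forget}
\begin{gathered}
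(P_0+P_\mu)\Big(\sup_{t\le R^3}\rho_t\ge1\Big)\to0,\qquad\sup_{|z|=R}P_z\Big(\sup_{t\le R^3}\rho_t\ge3\Big)\to0,\\
\sup_{|z|\le R_+}\|P_{R^3}(z,\cdot)-\mu\|\to0 .
\end{gathered}
\end{equation}

\emph{Step 1: choice of $R$.} We show that, for large $T$, some $R\in[R_-,R_+]$ satisfies $P_0(\tau\le T)=1-e^{-\lambda}$.

This probability is continuous in $R$. Indeed, $Z_{R^2t}/R$ has unit noise and a drift whose derivative in $R$ grows at most linearly in space, so Girsanov's theorem applies. The target is a fixed closed set with Lebesgue-null boundary, so its hitting time has no atoms. At $R=R_+$ the probability tends to zero by \eqref{eq:conf}. It remains to show that it tends to one at $R=R_-$ when $c_-$ is small.

Test the invariance of $\mu$ against radial functions whose derivative is supported in $(0,R/2)$. This shows that, on $(0,R/2)$, the stationary density of $|Z|$ is proportional to $u\exp(-4r\jp u^{1+a}/(1+a))$. The mass of this interval tends to one. Hence the annulus $\{1/5\le\rho\le1/4\}$ has mass at least $\exp(-CR^{1+a})$.

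From a point $z$ of the annulus, follow a circular arc to $\omega=15/2$ and then a ray up to $\rho=10$. This curve has length $O(R)$. It stays at distance at least $cR$ from the origin and from the support of $\Xi(\cdot/R)$. In \eqref{eq:model}, replace the term $-2r\jp{Z}^{a-1}Z$ by the velocity of the curve run at speed $R^a$. Once the curve ends, replace it by a tangential drift of size $R^a$ in the direction of decreasing $\omega$.

Over a time $CR^{1-a}$ the noise contributes a displacement $o_P(R)$. With probability tending to one, the modified process therefore tracks the curve and then stays in $\{9\le\rho\le11\}$. Since $\varphi_2\le0$ there, it reaches $\omega=2$ within time $CR^{1-a}$. Stop it when it does so, when it strays from this route, or when the time runs out. The two drifts differ by $O(R^a)$, so the relative entropy of the stopped laws is $O(R^{1+a})$. Hence $P_z(\tau\le CR^{1-a})\ge\exp(-CR^{1+a})$.

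These constants do not depend on $c_-$. For small $c_-$ we thus have $P_\mu(\tau\le\sqrt T)\ge T^{-1/4}$ at $R=R_-$. By Lemma~\ref{lem:erg}(ii), $P_z(\tau\le2\sqrt T)\ge T^{-1/4}/2$ for all $|z|\le R_+$. Applying this on $\lfloor\sqrt T/2\rfloor$ successive intervals and using \eqref{eq:conf} gives $P_0(\tau\le T)\to1$.

We fix $R$ by the intermediate value theorem. By \eqref{eq:forget},
\begin{equation}\label{eq:tuned}
P_\mu(\tau>T)\to e^{-\lambda}.
\end{equation}
In Steps 2--5 we work under $P_\mu$. Put $\ell=R^{1-a}/\log R$, so that
\begin{equation}\label{eq:ell}
\log\ell\sim\gamma\log\log T,\qquad R^2/\ell\gg\log T,\qquad\log R\ll\ell\le R^3 .
\end{equation}

\emph{Step 2: pathwise estimates.} Let $\Gamma$ be smooth near a compact set $\mathcal K$, with $\langle\Xi,\nabla\Gamma\rangle<0$ on $\mathcal K$. We claim that, with probability tending to one,
\begin{equation}\label{eq:descent}
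\Gamma(\zeta_v)-\Gamma(\zeta_u)\le\tfrac14-c(v-u)\quad\text{whenever }0\le u\le v\le3T\text{ and }\zeta([u,v])\subset\mathcal K .
\end{equation}
Extend $\Gamma$ to a smooth function with compact support. By It\^o's formula, the drift of $\Gamma(\zeta)$ on $\mathcal K$ is $\langle\Xi,\nabla\Gamma\rangle+o(1)\le-2c$. The martingale part has quadratic variation $O(R^{-2})$ per unit time. Its oscillation on every interval $[i,i+1]$, $i\le3T$, is therefore at most $\min(c,1/8)$, except with probability $CTe^{-c'R^2}\to0$. This proves \eqref{eq:descent}.

Apply \eqref{eq:descent} to $\Gamma=\omega$ on $\{1\le\rho\le c_+/c_-,\ 1/2\le\omega\le3\}$, and use \eqref{eq:conf}. With probability tending to one, the following holds up to time $3T$.
\begin{itemize}
\item[(a)] After hitting a wedge, and until $\rho$ falls to $1$, the path stays in the same sector. It satisfies $\omega\le1$ throughout this period, apart from an initial interval of length at most $C$.
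\end{itemize}
On $\{3\le\rho\le c_+/c_-\}$, the drift of $\rho$ is $O(R^{a-1})=o(1/\ell)$. Its martingale part is a Brownian motion divided by $R$. By \eqref{eq:ell} and a union bound, the following also holds up to time $3T$ with probability tending to one.
\begin{itemize}
\item[(b)] If $0\le v-u\le\ell$ and $\rho\ge3$ on $[u,v]$, then $|\rho_v-\rho_u|<1/2$.
\end{itemize}

\emph{Step 3: wedges are entered from above.} We prove that, for each $m$,
\begin{equation}\label{eq:entry}
P_\mu(\tau_m\le2T,\ \rho_{\tau_m}<5)\to0 .
\end{equation}
Let $\Gamma=\chi_1(\rho)\chi_2(\omega)$. The smooth function $\chi_1$ rises from $0$ to $1$ on $[1,2]$, and $\chi_2$ falls from $1$ to $0$ on $[5,6]$. Each has non-zero derivative inside its interval and is constant on either side of it. By C1 and C2,
\[
\langle\Xi,\nabla\Gamma\rangle=\kappa(-\varphi_1\chi_1'\chi_2+\varphi_2\chi_1\chi_2')<0\quad\text{on }\{1/3\le\Gamma\le2/3,\ \rho\le8\}.
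\]

Suppose that the event in \eqref{eq:entry} occurs. We may assume that $\rho_0<1$, and that (b) and \eqref{eq:descent} hold. Then $\Gamma(\zeta_0)=0$ and $\Gamma(\zeta_{\tau_m})=1$. Consider the path between the last time before $\tau_m$ at which $\Gamma=1/3$ and time $\tau_m$. It has $\omega<6$, so it stays in the $m$th sector. By \eqref{eq:descent}, it must enter $\{\rho>8\}$ before $\Gamma$ reaches $2/3$. It must then descend from $\rho=7$ to $\rho=6$ before time $\tau_m$, inside
\[
\mathcal Q=\{6\le\rho\le7,\ 2<\omega<6\}\cap\{\text{sector }m\}.
\]
By (b), this descent lasts longer than $\ell$. Put $\ell'=\ell/2$. For some integer $0\le i\le2T/\ell'$, we therefore have $\tau_m>i\ell'$ and $\zeta\in\mathcal Q$ throughout $[i\ell',(i+1)\ell']$.

We claim that, uniformly for $z/R\in\mathcal Q$,
\begin{equation}\label{eq:linger}
P_z(\zeta\in\mathcal Q\text{ on }[0,\ell'])\le o(1)\,P_z(\tau_m\le\ell')+T^{-2}.
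\end{equation}
Given this, apply the Markov property at the times $i\ell'$ and sum over $i$. The events $\{i\ell'<\tau_m\le(i+1)\ell'\}$ are disjoint, so \eqref{eq:entry} follows.

To prove \eqref{eq:linger}, note that in $\{5<\rho<8,\ 2<\omega<6\}$ the radius solves an autonomous equation driven by a Brownian motion $W^1$, while
\[
\de\omega_t=\kappa(\omega_t-4)\,\de t+\frac{8M}{\pi R\rho_t}\,\de W^2_t ,
\]
where $W^2$ is a Brownian motion independent of $W^1$. Let $(\bar\rho,\bar\omega)$ solve these equations for all times, with $\bar\rho$ stopped on leaving $(5,8)$. It agrees with $(\rho,\omega)$ until it exits the above set.

Given $\bar\rho$, the variable $\xi=e^{-\kappa\ell'}(\bar\omega_{\ell'}-4)$ is Gaussian, with mean in $[-2,2]$ and variance of order $R^{-2}$. The logarithmic derivative of its density is $O(R^2)$ on $[-1,1]$. So the density varies by a bounded factor on $[-R^{-2},R^{-2}]$. With $\epsilon=2e^{-\kappa\ell'}=o(R^{-2})$, we get
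\[
P(|\xi|\le\epsilon)\le C\epsilon R^2\,P(\xi\le-\epsilon).
\]
Staying in $\mathcal Q$ on $[0,\ell']$ forces $|\xi|\le\epsilon$. On the other hand, $\xi\le-\epsilon$ means $\bar\omega_{\ell'}\le2$. This implies $\tau_m\le\ell'$, with two exceptions. The first is that $\bar\rho$ is stopped before time $\ell'$, which has probability at most $Ce^{-cR^2/\ell}$. The second is that $\bar\omega$ reaches $6$, at a first time $\sigma$, and later returns to $4$. This has probability at most $e^{-cR^2}$, because $e^{-\kappa t}(\bar\omega_{\sigma+t}-4)$ is a martingale started at $2$ with total quadratic variation $O(R^{-2})$. By \eqref{eq:ell}, both probabilities are $o(T^{-2})$. This proves \eqref{eq:linger}.

Combining \eqref{eq:entry} with (a) and (b), we obtain with probability tending to one:
\begin{itemize}
\item[(c)] for every $m$ with $\tau_m\le2T$, we have $\psi(Z_t)=v_m$ for all $t\in[\tau_m+\ell/2,\tau_m+\ell]$.
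\end{itemize}

\emph{Step 4: counting the wedges.} Fix $k\ge1$ and put $u_k=1-e^{-\lambda/k}$. For $1\le i\le k+1$, let $\mathcal M_i$ be the set of wedges visited during $[(i-1)T/k,iT/k]$.

By \eqref{eq:forget}, deleting the first $R^3$ time units of each interval changes the $\mathcal M_i$ only with probability $o(1)$. By Lemma~\ref{lem:erg}(ii), their joint law is therefore within $o(1)$ of an i.i.d.\ law. Then \eqref{eq:tuned} gives $P_\mu(\mathcal M_1\ne\emptyset)\to u_k$.

By (a), after time $\tau$ the path must fall to $\rho=1$ and rise again to $\rho=3$ before it can visit a second wedge. By \eqref{eq:forget}, the probability that this happens before $\tau+R^3$ tends to zero. Also, on $\{|Z_\tau|\le R_+\}$, the law of $Z_{\tau+R^3}$ given the path up to $\tau$ is within $o(1)$ of $\mu$. Hence $P_\mu(|\mathcal M_1|\ge2)\le u_k^2+o(1)$. Finally, by rotational symmetry, the first wedge visited in an interval is uniformly distributed.

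Let $\mathcal A$ be the event that at most $s-1$ wedges are visited by time $T$, and that $T<\tau_m\le T+T/k-\ell$ for some $m$. Removing the last $\ell$ time units costs $o(1)$, again by \eqref{eq:forget}. The preceding facts give
\begin{equation}\label{eq:count}
\liminf_{T\to\infty}P_\mu(\mathcal A)\ge\big[P(\mathrm{Bin}(k,u_k)<s)-ku_k^2\big]\,u_k\Big(1-\frac sM\Big).
\end{equation}

\emph{Step 5: growth of the information.} Put $\tilde\psi=\psi/(\pi s)$ and
\[
V(t)=\int_0^t\tilde\psi(Z_u)\tilde\psi(Z_u)^\top\de u,\qquad J_t=|\tilde\psi(Z_t)|^2_{(I+V(t))^{-1}},\qquad D(t)=\E_\mu\log\det(I+V(t)).
\]
Then $0\le J_t\le1$ and $D'(t)=\E_\mu J_t$. Discarding an initial part of the integral $V(t)$ can only increase $J_t$. By stationarity, $D'$ is therefore non-increasing.

On $\mathcal A$, the range of $V(T)$ lies in the span of at most $s-1$ of the vectors $v_1,\dots,v_M$. The vector $v_m$ of the new wedge is at distance at least $c$ from this span. By (c), $V(T+T/k)\succeq V(T)+c\ell v_mv_m^\top$, so the log-determinant increases by at least $\log(c\ell)$. Since $TD'(T)\ge k(D(T+T/k)-D(T))$, we may use \eqref{eq:ell} and \eqref{eq:count} and let $k\to\infty$. This gives
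\begin{equation}\label{eq:stat}
\liminf_{T\to\infty}\frac{TD'(T)}{\log\log T}\ge\gamma\Big(1-\frac sM\Big)\lambda P(\mathrm{Poisson}(\lambda)<s).
\end{equation}

\emph{Step 6: starting at the origin.} Let $g(z)=\E_zJ_{T-R^3}$. Let $\nu$ be the law of $Z_{R^3}$ under $P_0$, restricted to $\{\tau>R^3\}$. Then $\E_0J_T\ge\nu(g)$ and $\mu(g)\ge D'(T)$, while $\|\nu-\mu\|\to0$ by \eqref{eq:forget}.

Keep only the last $T/3$ time units of $V$ and apply Lemma~\ref{lem:erg}(ii). This gives $g(z)\le D'(T/3)+Cw(z)/T$. Hence
\[
\E_0J_T\ge D'(T)-o(1)\,D'(T/3)-C/T .
\]
Next, apply \eqref{eq:gram2} to $\tilde\psi^\top$ on grids whose mesh tends to zero. We get
\[
D'(T/3)\le\frac6T\big(D(T/3)-D(T/6)\big)\le\frac{C\log\log T}{T}.
\]
So \eqref{eq:stat} also holds with $\E_0J_T$ in place of $D'(T)$.

\emph{Step 7: the Bayes risk.} Let $\alpha_1,\dots,\alpha_s$ be independent, with density $s\cos^2(\pi su/2)$ on $[-1/s,1/s]$, and let the other coefficients vanish. This prior is supported in $\Theta_s$, and its Fisher information is $\mathcal I_0=\pi^2s^2I$.

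The law of the coordinates other than $Y$ does not depend on $\alpha$. Given them, observing $Y$ is equivalent to observing $Y_t+\int_0^tY_u\,\de u$. This is a Gaussian linear model with information $\mathcal I=\pi^2s^2V(T)$. By the van Trees inequality \cite{GL}, every estimator of a linear functional $\langle v,\alpha\rangle$ in this model has Bayes quadratic risk at least $v^\top(\mathcal I_0+\mathcal I)^{-1}v$.

Take $v=\psi(Z_T)$. The $Y$-component of $b(X_T,\alpha)$ is $-Y_T+\langle v,\alpha\rangle$, and the bound equals $J_T$. Averaging over $Z$ shows that the minimax risk is at least $\E_0J_T$, which completes the proof.
\end{proof}

\end{document}
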